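# A Theory of Multiple Peaks: Activity Sequencing with Activity-Specific Memory Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A designer orders the activities of a service package for a customer who acclimates and forgets at exponential rates. We let the memory decay rate vary freely across activities. ***Academic/practical relevance:*** Li, Dai, and Qi (2022) prove that when the best activity alone is forgotten more slowly, an interior peak can be optimal and the optimal sequence is "UI" or "IU" shaped. They leave open the case of several groups of activities, each with its own rate. ***Methodology:*** We combine an exchange argument with a monotonicity identity that holds across groups, and we construct instances showing that the resulting conditions are exact. ***Results:*** For any number of groups and any durations, we determine which patterns of rises and falls between adjacent members a given group can show in an optimal schedule. Every uninterrupted run is U shaped. If the group's rate is the largest, or is at least the acclimation rate, no fall follows a rise, however often the group is interrupted. In every other case, any succession of U-shaped runs occurs in the unique optimum of some instance. For a single memorable peak, we give a window for interior peaks in short packages and, under equal durations, an exact test of whether the peak can leave the last slot. Sequencing is strongly NP-hard for any two fixed distinct rational decay rates, and pseudopolynomial when all but a fixed number of activities share a rate. ***Managerial implications:*** Falling first and then building up is a valid rule within quickly forgotten groups. More memorable groups can call for repeated buildups.

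**Keywords:** service design • activity sequencing • memory decay • acclimation • multiple peaks

> Boom! wow, wow, wow, boom.
>
> Title of an essay on experience design by Lawrence (2014)

## 1. Introduction

Concerts, tours, and tasting menus seldom have only one memorable moment. A concert may include several hits, and a tour may pass several landmarks with forgettable transfers between them. The designer must decide where the highlights go and how to order everything around them.

Existing theory under acclimation and memory decay covers two cases. If all activities fade from memory at one rate, the optimal sequence is U shaped (Das Gupta et al. 2016). If the best activity fades more slowly than the rest, it may belong in the interior (Li et al. 2022, Proposition 1). In that model the peak has either a U shape before it and a crescendo after it (UI), or a diminuendo before it and a U shape after it (IU) (Li et al. 2022, Proposition 2). Li et al. close by asking what happens with several groups of decay rates. They expect a similar structure and a similar dynamic algorithm, and they suggest that such a model could explain a series of rising peaks.

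Our main result, Proposition 3, shows exactly which groups have the expected structure. Call a group *forgettable* if its decay rate is the largest or is at least the acclimation rate. Such a group turns only once. Its uninterrupted runs are first diminuendos, then at most one proper U, and then crescendos. The UI/IU theorem is the case of one forgettable group interrupted once. Both the conclusion and the condition are sharp. Every single-turn pattern occurs, and a group that is not forgettable can display any succession of U shapes.

We also make the existence theorem for interior peaks quantitative. Li et al. give a sufficient condition for three activities of unit length. They observe numerically that interior peaks favor intermediate decay rates of the peak. For short packages we prove this with explicit thresholds, for any number of activities and any durations. For equal durations and any package length, we determine exactly which rates allow the peak to leave the last slot.

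Finally, we address the algorithmic question. Dynamic programming extends to any fixed number of exceptional activities. With two groups of unrestricted size, no pseudopolynomial algorithm exists unless P = NP, however close the two rates are.

### 1.1. Literature

Two streams of work are relevant. The first derives optimal experiences from behavioral models. We use the framework of Das Gupta et al. (2016), which Roels (2019) reviews and extends. Li et al. (2022), the closest work, introduce heterogeneous decay to explain the interior peaks reported by Dixon and Verma (2013). Our model and its additive reformulation follow theirs. Other papers add different mechanisms. Li et al. (2023) study adaptation to both reward and difficulty in games. Deshmane, Martínez-de-Albéniz, and Roels show that affect assimilation can move the best activity away from the end. We keep the two original mechanisms and remove the restriction on decay rates.

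The second stream is single-machine scheduling, from which we borrow standard tools. These are adjacent interchanges, dynamic programming over V-shaped schedules (e.g., Federgruen and Mosheiov 1997), and reductions from 3-Partition that use separator jobs (Garey and Johnson 1979). Our insertion argument is a version of the needle variation in optimal control.

## 2. Model

Activity $i\in\{1,\dots,n\}$ has utility $u_i\in\mathbb R$, duration $\tau_i>0$, and memory decay rate $\omega_i>0$. A schedule $\pi$ runs the activities back to back over a horizon $T=\sum_i\tau_i$. During activity $i$, the customer's reference level follows $b'(t)=\alpha(u_i-b(t))$, where $\alpha>0$ is the acclimation rate. We measure utilities from the initial reference level, so $b(0)=0$.

We work with the *remaining time* $s=T-t$. Activity $i$ occupies $[s_i,s_i+\tau_i]$ on this scale, and there we set $u(s)=u_i$ and $m(s)=e^{-\omega_i s}$. The words "before" and "after" always refer to clock time. The designer maximizes the remembered utility

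$$S(\pi)=\int_0^T\big(u(s)-b(T-s)\big)\,m(s)\,ds .$$

Define

$$F(s)=\int_0^s e^{-\alpha(s-x)}m(x)\,dx,\qquad \Phi_\omega(s)=\int_0^s e^{-\alpha(s-x)-\omega x}\,dx .$$

Thus $F(s)$ is the remembered utility lost if the reference level is raised by one unit at remaining time $s$. It equals $\Phi_\omega(s)$ when all rates equal $\omega$. Note that $F'=m-\alpha F$, that $0\le\alpha F(s)\le 1-e^{-\alpha s}$, and that

$$F(s_i+\tau_i)=e^{-\alpha\tau_i}F(s_i)+e^{-\omega_is_i}\Phi_{\omega_i}(\tau_i). \tag{1}$$

Let $T_0=(\ln\omega-\ln\alpha)/(\omega-\alpha)$, with $T_0=1/\alpha$ if $\omega=\alpha$. Direct differentiation shows that $\Phi_\omega'$ changes sign only at $T_0$, from positive to negative. Likewise, $\Phi_\omega''$ changes sign only at $2T_0$, from negative to positive.

The objective has two useful forms. If $b_i$ is the reference level when activity $i$ starts, integrating over each activity gives

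$$S(\pi)=\sum_i S_i,\qquad S_i=(u_i-b_i)\,e^{-\omega_is_i}\,\Phi_{\omega_i}(\tau_i). \tag{2}$$

Alternatively, substituting $b(T-s)=\alpha\int_s^Te^{-\alpha(x-s)}u(x)\,dx$ and changing the order of integration gives

$$S(\pi)=\sum_i u_iw_i,\qquad w_i=F(s_i+\tau_i)-F(s_i). \tag{3}$$

The weight $w_i$ depends only on the rates and durations of $i$ and of the activities after it.

## 3. Memory Decay Rates and the Optimality of Interior Peaks

When does an interior peak arise? This section studies the *single-peak model* of Li et al. (2022), in which $0\le u_1\le\dots\le u_{n-1}<u_n$ and $\omega_1=\dots=\omega_{n-1}=\omega>\omega_n$. The peak, activity $n$, is *interior* if it is neither first nor last. All proofs are in the appendix.

**Proposition 1.** *In the single-peak model with $n\ge3$ and arbitrary durations, let $\rho=(\alpha+\omega_n)/(\alpha+\omega)$ and suppose $\delta=(\alpha+\omega)T\le1$.*

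i. *If $u_1/u_n+\delta<\rho<u_{n-1}/u_n-\delta$, every optimal schedule has an interior peak.*

ii. *If some optimal schedule has an interior peak, then $u_1/u_n-\delta\le\rho\le u_{n-1}/u_n+\delta$.*

The two conditions meet as $\delta\to0$. In a short package, moving activity $i$ earlier costs about $(\alpha+\omega_i)u_i$ per unit of duration and of displacement. The peak is interior when its cost lies between those of the worst and the second-best activities.

For packages of any length with a common duration $\tau$, define

$$G(\nu)=\frac{\big(1-e^{-(\nu-\alpha)\tau}\big)^2}{\nu-\alpha},\qquad G(\alpha)=0 .$$

**Proposition 2.** *Consider the single-peak model with all durations equal to $\tau$.*

i. *If $G(\omega_n)\ge G(\omega)$, every optimal schedule ends with the peak, for every $n$ and all utilities.*

ii. *If $G(\omega_n)<G(\omega)$, then for every $n\ge2$ there are utilities for which no optimal schedule ends with the peak. If also $\omega_n>\alpha$, then for all large $n$ there are utilities for which every optimal schedule has an interior peak.*

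So with equal durations and $\omega_n>\alpha$, interior peaks are possible if and only if $G(\omega_n)<G(\omega)$. Heterogeneity alone does not suffice. For example, $G$ is decreasing once $(\nu-\alpha)\tau\ge1.26$, so the peak is always last when $(\omega_n-\alpha)\tau\ge1.26$.

## 4. Implications for Activity Sequencing

We now allow arbitrary decay rates. Section 4.1 characterizes the shapes a group can take. Section 4.2 compares activities that are not adjacent.

### 4.1. Sequencing Within Groups

**Definition 1.** *Group $\omega$* is the set of activities with rate $\omega$. A *run* is a maximal block of consecutive activities from one group. Two adjacent activities in a run form an *ascent* if the later one has strictly higher utility, and a *descent* if it has strictly lower utility. A run is a *crescendo* if it has no descent, a *diminuendo* if it has no ascent, and *U shaped* if no ascent precedes a descent.

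**Definition 2.** A U-shaped run with distinct utilities has *type* $(d,a)$ if it has $d$ descents and $a$ ascents. A *profile* is a list $(d_1,a_1),\dots,(d_r,a_r)$ of pairs of nonnegative integers with $r\ge1$ and $d_k+a_k\ge1$. A group has this profile if these are the types, in order, of its runs of at least two activities. The profile is *single-turn* if there are no $k<l$ with $a_k>0$ and $d_l>0$.

The next proposition is our main result.

**Proposition 3.** *Fix $\alpha>0$ and $0<\omega\le\bar\omega$. Consider all instances, with any utilities, durations, and number of groups, in which no decay rate exceeds $\bar\omega$.*

i. *In every optimal schedule, every run is U shaped.*

ii. *Suppose $\omega\ge\min\{\alpha,\bar\omega\}$. In every optimal schedule, no ascent of group $\omega$ is followed, at any distance, by a descent of a group with rate $\nu\le\omega$. Conversely, every single-turn profile is the profile of group $\omega$ in the unique optimal schedule of some instance.*

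iii. *Suppose $\omega<\min\{\alpha,\bar\omega\}$. Then every profile is the profile of group $\omega$ in the unique optimal schedule of some instance.*

*The instances in (ii) and (iii) can be chosen with distinct positive utilities and at most three rates. In (iii), the rates $\omega$ and $\bar\omega$ suffice if every $a_k\ge1$.*

To see where the threshold comes from, define

$$\kappa_\omega(s)=\alpha^2F(s)-(\alpha+\omega)e^{-\omega s}.$$

On a run of group $\omega$ this equals $F''$. Positive values favor descents, and negative values favor ascents. Whichever activity is in progress,

$$\frac{d}{ds}\big(e^{\alpha s}\kappa_\omega(s)\big)=e^{\alpha s}\big[\alpha^2m(s)+(\omega^2-\alpha^2)e^{-\omega s}\big]. \tag{4}$$

The right side is positive if $\omega\ge\alpha$ or if $m(s)\ge e^{-\omega s}$. For a forgettable group, therefore, $\kappa_\omega$ changes sign at most once over the whole package. For any other group, a long and quickly forgotten interlude can reverse the sign, and the package splits into acts that each have their own U.

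**Corollary 1.** *In the single-peak model, every optimal schedule is UI or IU shaped. It is UI shaped whenever $T-\tau_n\le2T_0$.*

This recovers Proposition 2 of Li et al. (2022) and relaxes their condition $T\le2T_0$.

### 4.2. Sequencing Across Interruptions

The construction behind Proposition 3 also yields the rising series of peaks that Lawrence (2014) recommends.

**Corollary 2.** *Let $\omega<\min\{\alpha,\bar\omega\}$ and $r\ge1$. There is an instance with $r$ high-utility activities of rate $\omega$ and $r$ low-utility activities of rate $\bar\omega$ whose unique optimal schedule alternates low and high, with the highs strictly increasing.*

With equal durations, we can also compare members of a group that lie in different runs.

**Proposition 4.** *Suppose all durations are equal, and let $\bar\omega$ be the largest decay rate. Every optimal schedule has the following properties.*

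i. *From the first ascent of group $\bar\omega$ onward, all members of that group appear in nondecreasing order of utility. In particular, in the single-peak model, deleting the peak from a UI-shaped optimal schedule leaves a U-shaped sequence.*

ii. *If $(\alpha+\bar\omega)T\le1$, the members of each group appear in nondecreasing order of utility.*

The UI shape by itself allows the buildup to restart from a lower level after the peak. Part (i) rules this out under equal durations. A buildup that has begun resumes at or above the level where it was interrupted.

## 5. Implications for Computing Schedules

Can these shapes be turned into an efficient algorithm? The answer depends on how many activities lie outside the largest group.

**Proposition 5.**

i. *Suppose all durations are integer multiples of a time unit, the package lasts $N$ units, and all but $k$ activities share one rate. An optimal schedule can be found with $O\big(n(k+1)(N+1)^{3k+2}\big)$ arithmetic operations, comparisons, and evaluations of exponentials.*

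ii. *Fix any rational $\alpha>0$ and any two distinct positive rational decay rates. Finding an optimal schedule for instances with these rates is strongly NP-hard. Specifically, it is NP-hard when utilities and durations are positive rationals whose numerators and common denominator are polynomially bounded in $n$. There is no fully polynomial-time approximation scheme unless P = NP.*

A fixed number of highlights is therefore tractable. With many, the designer must pack the other activities into the spaces between them, and this packing is what makes the problem hard.

## 6. Conclusions

The UI and IU shapes are instances of a single-turn rule. The rule holds for a group in all instances exactly when that group has the largest decay rate or a rate no smaller than the acclimation rate. For other groups, each run remains U shaped, but the succession of shapes is unrestricted. A second group of unrestricted size also makes the problem strongly NP-hard.

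Several questions remain. Our characterization is exact for one group at a time, and it places no restriction on schedules in which all rates differ. We have not determined which combinations of profiles can occur together. The instances in Proposition 3(iii) contain memorable low points, and requiring memorability to increase with utility may exclude some profiles. Finally, Proposition 1 covers only short packages, and a comparable window for long packages is open.

## References

Das Gupta A, Karmarkar US, Roels G (2016) The design of experiential services with acclimation and memory decay: Optimal sequence and duration. *Management Sci.* 62(5):1278–1296.

Deshmane A, Martínez-de-Albéniz V, Roels G. The engineering of consumer experiences under affect assimilation and quality contrast. *Management Sci.*, published online, doi:10.1287/mnsc.2023.02150.

Dixon M, Verma R (2013) Sequence effects in service bundles: Implications for service design and scheduling. *J. Oper. Management* 31(3):138–152.

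Federgruen A, Mosheiov G (1997) Single machine scheduling problems with general breakdowns, earliness and tardiness costs. *Oper. Res.* 45(1):66–71.

Garey MR, Johnson DS (1979) *Computers and Intractability: A Guide to the Theory of NP-Completeness* (W. H. Freeman, San Francisco).

Lawrence A (2014) Boom! wow, wow, wow, boom. *Work Play Experience* (blog), as cited in Li et al. (2022).

Li Y, Dai T, Qi X (2022) A theory of interior peaks: Activity sequencing and selection for service design. *Manufacturing Service Oper. Management* 24(2):993–1001.

Li Y, Ryan CT, Sheng L (2023) Optimal sequencing in single-player games. *Management Sci.*, doi:10.1287/mnsc.2022.4665.

Roels G (2019) Optimal structure of experiential services: Review and extensions. *Handbook of Service Science, Volume II* (Springer, Cham).

## Appendix. Proofs

### A.1. Exchanges and Insertions

**Lemma 1.** *Let $i$ immediately precede $j$ in $\pi$, and let $\pi'$ exchange them. Put $s=s_j$. For $l\in\{i,j\}$, put $p_l=1-e^{-\alpha\tau_l}$ and $c_l=e^{-\omega_ls}\Phi_{\omega_l}(\tau_l)$. Then*

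$$S(\pi)-S(\pi')=(u_j-b_i)K_{ji}-(u_i-b_i)K_{ij}, \tag{5}$$

*where $K_{ji}=c_j(1-e^{-\omega_j\tau_i})+p_jc_i-p_ip_jF(s)$ and $K_{ij}$ is defined symmetrically. If $\omega_i=\omega_j=\omega$, then also*

$$S(\pi)-S(\pi')=(u_i-u_j)\int_0^{\tau_i}\!\!\int_0^{\tau_j}\kappa_\omega(s+x+y)\,dy\,dx. \tag{6}$$

**Proof.** Write $v_l=u_l-b_i$. By (2), the pair contributes $v_ic_ie^{-\omega_i\tau_j}+(v_j-p_iv_i)c_j$ in $\pi$. It leaves the reference level at $b_i+p_iv_i+p_jv_j-p_ip_jv_i$, and each unit of that level costs $F(s)$ afterward. Earlier contributions are unaffected by the exchange. Subtracting the same expressions with $i$ and $j$ interchanged gives (5).

If the rates agree, the exchange leaves $F$ unchanged. By (3), the difference is

$$(u_i-u_j)\big[F(s+\tau_i+\tau_j)-F(s+\tau_i)-F(s+\tau_j)+F(s)\big].$$

Since $F''=\kappa_\omega$ on the pair's interval, this is (6). ∎

A *gap* of a schedule is a boundary between activities or an end of the package. For a gap at remaining time $s$, define

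$$\Lambda_s(u,\nu)=\big(u-b(T-s)\big)\big(e^{-\nu s}-\alpha F(s)\big)-\sum_{i:\,s_i\ge s}\omega_iS_i .$$

**Lemma 2.** *Insert finitely many activities of duration $\varepsilon$ into $\pi$, the $j$th with utility $u_j$ and rate $\nu_j$ at gap $x_j$, in any order within each gap. As $\varepsilon\to0$, the new value is $S(\pi)+\varepsilon\sum_j\Lambda_{x_j}(u_j,\nu_j)+O(\varepsilon^2)$.*

**Proof.** By (2), the value is smooth in the new durations, and it equals $S(\pi)$ when they vanish. Increase one of them from zero, at a gap $s$ with reference level $b$. The new activity contributes at rate $(u-b)e^{-\nu s}$. It raises the reference level at rate $\alpha(u-b)$, at a cost of $F(s)$ per unit. It also multiplies each earlier $S_i$ by $e^{-\omega_i\varepsilon}$. The partial derivative is therefore $\Lambda_s(u,\nu)$. ∎

### A.2. Proof of Proposition 1

Let $i$ immediately precede $j$ in an optimal schedule, and let $t=T-s_j-\tau_i-\tau_j$ be the clock time at which $i$ starts. We use the bounds

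$$xe^{-x}\le1-e^{-x}\le x\ \ (x\ge0),\qquad \tau e^{-(\alpha+\omega)\tau}\le\Phi_{\omega_l}(\tau)\le\tau,\qquad 0\le F(s)\le s .$$

They give

$$1\ \ge\ \frac{K_{ji}}{(\alpha+\omega_j)\tau_i\tau_j}\ \ge\ e^{-\alpha(\tau_i+\tau_j)-\omega T}-\alpha s_j\ \ge\ 1-\delta+\alpha t\ \ge\ 0 .$$

Because $0\le b_i\le\alpha tu_n$ and $0\le u_j\le u_n$, it follows that

$$u_j-\delta u_n\le\frac{(u_j-b_i)K_{ji}}{(\alpha+\omega_j)\tau_i\tau_j}\le u_j .$$

The corresponding bounds hold for $(u_i-b_i)K_{ij}$. Optimality and (5) then imply

$$(\alpha+\omega_j)u_j\ge(\alpha+\omega_i)(u_i-\delta u_n). \tag{7}$$

Moreover, $\kappa_\omega(s)<\alpha-(\alpha+\omega)(1-\omega s)\le0$ on $[0,T]$. By (6), every run is a crescendo.

(i) If the peak is first, its successor has utility $u_1$, and (7) gives $u_1/u_n\ge\rho(1-\delta)\ge\rho-\delta$. If the peak is last, its predecessor has utility $u_{n-1}$, and (7) gives $\rho\ge u_{n-1}/u_n-\delta$. The hypothesis excludes both.

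(ii) Applied to the predecessor of an interior peak, (7) gives $\rho\ge u_1/u_n-\delta$. Applied to its successor, (7) gives $u_{n-1}/u_n\ge\rho-\delta$. ∎

### A.3. Proof of Proposition 2

Number the slots from the end, and put

$$\Psi_j=\int_{(j-1)\tau}^{j\tau}e^{\alpha s}\big(e^{-\omega_ns}-e^{-\omega s}\big)\,ds>0 .$$

Integration gives

$$\Psi_j-\Psi_{j+1}=G(\omega_n)e^{(\alpha-\omega_n)(j-1)\tau}-G(\omega)e^{(\alpha-\omega)(j-1)\tau}. \tag{8}$$

The function $\xi(t)=e^{\alpha t}(u_n-b(t))$ has derivative $\alpha e^{\alpha t}(u_n-u_i)$ during activity $i$. It is thus positive, nondecreasing, and constant during the peak. If the peak occupies slot $j$ and starts at clock time $t$, then

$$S=S^0+\xi(t)e^{-\alpha T}\Psi_j, \tag{9}$$

where $S^0$ is the value of the same order when all rates equal $\omega$.

(i) The function $G$ is strictly increasing up to $\alpha$, where it vanishes, and is positive beyond $\alpha$. So the hypothesis forces $\omega_n>\alpha$ and $G(\omega_n)\ge G(\omega)>0$. By (8), $\Psi_j\le\Psi_1$ for all $j$.

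Suppose the peak is in slot $j\ge2$, and exchange it with the last activity. The path of $\xi$ up to the peak's old start time is unchanged. Hence the second term of (9) does not decrease. By (1), $\Phi_\omega(j\tau)-\Phi_\omega((j-1)\tau)<\Phi_\omega(\tau)$, so (3) shows that $S^0$ strictly increases. The original schedule was not optimal.

(ii) First set all utilities equal to one. Then $S^0$ does not depend on the order, and $\xi\equiv1$. By (8), $\Psi_2>\Psi_1$, so slot 2 is strictly better for activity $n$ than slot 1. If $\omega_n>\alpha$, then $\Psi_n\to0$, so for large $n$ slot 2 is also strictly better than slot $n$. These finitely many strict inequalities persist when $u_n$ is raised slightly. ∎

### A.4. Proof of Proposition 3

Steps 1 and 2 prove the restrictions on optimal schedules. Steps 3–5 construct the instances.

**Step 1: Runs are U shaped.** On a run with rate $\omega$, (4) shows that $e^{\alpha s}\kappa_\omega(s)$ is strictly increasing. Suppose that in an optimal schedule an ascent precedes a descent in this run.

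If the two pairs are disjoint, (6) gives a point $x$ in the interior of the descent's interval with $\kappa_\omega(x)\ge0$. It also gives a point $y>x$ in the ascent's interval with $\kappa_\omega(y)\le0$. This contradicts monotonicity.

Otherwise the pairs are $(i,j)$ and $(j,k)$. Put

$$g(x)=\int_0^{\tau_j}\kappa_\omega(x+y)\,dy,\qquad x\in[s_k,\,s_j+\tau_i].$$

Then $e^{\alpha x}g(x)=\int_0^{\tau_j}e^{-\alpha y}\,e^{\alpha(x+y)}\kappa_\omega(x+y)\,dy$ is strictly increasing. By (6), the descent requires $\int_{s_k}^{s_j}g\ge0$. Hence $g>0$ on $[s_j,s_j+\tau_i]$. But the ascent requires $\int_{s_j}^{s_j+\tau_i}g\le0$. This proves (i).

**Step 2: A single turn.** Let $\omega\ge\min\{\alpha,\bar\omega\}$. Then $\omega\ge\alpha$, or $m(s)\ge e^{-\omega s}$ everywhere. By (4), the continuous function $e^{\alpha s}\kappa_\omega(s)$ is strictly increasing on $[0,T]$.

Suppose an ascent of group $\omega$ precedes a descent of group $\nu\le\omega$. By Step 1 they lie in different runs. By (6) there are points $x<y$ with $\kappa_\nu(x)\ge0\ge\kappa_\omega(y)$.

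Since $\alpha F<1$, we have $(\alpha+\nu)e^{-\nu x}<\alpha$. The function $z\mapsto(\alpha+z)e^{-zx}$ is log-concave and equals $\alpha$ at $z=0$, so it is decreasing for $z\ge\nu$. Therefore $\kappa_\omega(x)\ge\kappa_\nu(x)\ge0$. Monotonicity gives $\kappa_\omega(y)>0$, a contradiction.

**Step 3: A skeleton.** Let $r\ge1$, and assume that either $r=1$ or $\omega<\min\{\alpha,\bar\omega\}$. Write $\Phi=\Phi_\omega$ and fix $\ell>2T_0$. Then $\Phi'(\ell)<0<\Phi''(\ell)$, and $\Phi$ decreases strictly on $[\ell,\infty)$. For $k=1,\dots,r$, create two activities:

- $H_k$, with utility $h_k=2r+1-k$, duration $\ell$, and rate $\omega$;
- $B_k$, with utility $k$, duration $L$, and rate $\bar\omega$.

We claim that for large $L$ the unique optimal schedule is

$$(B_r,H_r,\dots,B_1,H_1). \tag{10}$$

Put $\sigma_k=(k-1)(L+\ell)$. Consider any schedule that ends with $B_{k-1},H_{k-1},\dots,B_1,H_1$, which is no restriction when $k=1$. As $L\to\infty$,

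$$e^{\omega\sigma_k}F(\sigma_k)\to0,\qquad \sup_{s\ge\sigma_k+L}e^{\omega\sigma_k}F(s)\to0 . \tag{11}$$

For $k=1$, this follows from $F(0)=0$ and $F\le\Phi\to0$. For $k\ge2$ we have $\omega<\min\{\alpha,\bar\omega\}$. The bound $F(s)\le\Phi(s)\le e^{-\omega s}/(\alpha-\omega)$ then gives the second limit. Applying (1) to $B_{k-1}$ gives the first:

$$e^{\omega\sigma_k}F(\sigma_k)\le\frac{e^{-(\alpha-\omega)L}}{\alpha-\omega}+Le^{-(\min\{\alpha,\bar\omega\}-\omega)L}.$$

Read the schedule backward from the start of the fixed ending. We meet $q\ge0$ activities of type $H$, with utilities $x_1,\dots,x_q$, and then one of type $B$, with utility $\beta$. By (1) and (11), $e^{\omega\sigma_k}F(\sigma_k+j\ell)\to\Phi(j\ell)$ for $0\le j\le q$.

In (3), the terms of the fixed ending are the same for all schedules under consideration. The sum of the other terms, multiplied by $e^{\omega\sigma_k}$, tends to

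$$\sum_{j=1}^q(x_j-\beta)\big[\Phi(j\ell)-\Phi((j-1)\ell)\big].$$

Every $x_j-\beta$ is positive. The bracket is positive for $j=1$ and negative for $j\ge2$. The limit is therefore maximized only by $q=1$, $x_1=h_k$, and $\beta=k$. There are finitely many schedules, so induction on $k$ proves (10).

**Step 4: Filling the skeleton.** Define $\theta_k=h_k-(h_k-k)\Phi'(\ell)$ and $\theta_0=\infty$. Then $\theta_0>\theta_1>\dots>\theta_r$ and $\theta_k>h_k>r$.

In schedule (10), as $L\to\infty$, the reference level tends to $k$ at the start of $H_k$ and to $h_k-(h_k-k)e^{-\alpha\ell}$ at its end. By (2), $H_k$ contributes $e^{-\omega\sigma_k}[(h_k-k)\Phi(\ell)+o(1)]$, and each earlier activity contributes $o(e^{-\omega\sigma_k})$. Using (11) and the identities $\Phi'(\ell)=e^{-\omega\ell}-\alpha\Phi(\ell)=e^{-\alpha\ell}-\omega\Phi(\ell)$, we obtain the following limits.

| Gap | $\lim e^{\omega\sigma_k}\Lambda(u,\omega)$ | $\lim e^{\omega\sigma_k}\kappa_\omega$ |
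|---|---|---|
| Just before $H_k$ | $(u-k)\Phi'(\ell)$ | $\Phi''(\ell)>0$ |
| Just after $H_k$ | $u-\theta_k$ | $-(\alpha+\omega)<0$ |

The only other gap is the start of the package. There $\Lambda(u,\omega)=o(e^{-\omega\sigma_r})$ by (11).

Fix $u\in(k-1,k)$. For large $L$, $\Lambda(u,\omega)$ is positive and of order $e^{-\omega\sigma_k}$ just before $H_k$. It is negative at all later gaps and of smaller order at all earlier gaps. So the gap just before $H_k$ is its unique maximizer. In the same way, for $u\in(\theta_k,\theta_{k-1})$ the unique maximizer is the gap just after $H_k$.

Choose finitely many utilities from each of these intervals, distinct from each other and from those of the skeleton. Fix $L$ large enough for (10), these maximizers, and the signs of $\kappa_\omega$ in the table. For each chosen utility, add an activity with rate $\omega$ and duration $\varepsilon$.

Let $\varepsilon$ be small. By continuity, every optimal schedule keeps the skeleton in the order (10). By Lemma 2, it places each new activity in that activity's maximizing gap. By continuity again, $\kappa_\omega$ has the tabulated sign throughout each inserted block. By (6), the block before $H_k$ is decreasing and the block after $H_k$ is increasing. The optimal schedule is thus unique.

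**Step 5: Realizing the profiles.** For (iii), let $r$ be the length of the profile, and match its entries in order to $H_r,\dots,H_1$. If $(d,a)$ is matched to $H_k$, choose $d+1$ utilities in $(k-1,k)$ and $\max\{a-1,0\}$ utilities in $(\theta_k,\theta_{k-1})$. The run containing $H_k$ then has type $(d,\max\{a,1\})$. This completes the construction, with two rates, if every $a\ge1$.

For each entry with $a=0$, lower the rate of the matching $H_k$ to $\omega-\eta$. A unique optimum is unchanged for small $\eta>0$. These activities leave group $\omega$, and the corresponding runs now have type $(d,0)$.

For the converse in (ii), use Steps 3 and 4 with $r=1$. The unique optimum contains a U-shaped string of rate-$\omega$ activities with as many descents and ascents as we wish. A single-turn profile consists of types $(d,0)$, then at most one type with $d,a>0$, and then types $(0,a)$. We can therefore select pairwise nonadjacent blocks of the string that have these types in order. Lower the rate of all other rate-$\omega$ activities to $\omega-\eta$. For small $\eta$ the optimum is unchanged, and the selected blocks are exactly the runs of group $\omega$. ∎

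### A.5. Proofs of Corollaries 1 and 2

In the single-peak model, the nonpeak group has the largest rate and at most two runs, both U shaped. If there is an ascent before the peak, Proposition 3(ii) makes the part after the peak a crescendo. Otherwise, the part before the peak is a diminuendo. After the peak, $\kappa_\omega=\Phi_\omega''$, which is negative on $[0,2T_0)$. By (6), a descent there requires $T-\tau_n>2T_0$. This proves Corollary 1. Corollary 2 is (10). ∎

### A.6. Proof of Proposition 4

Let $\tau$ be the common duration, and put $W_\nu(x)=e^{-\nu x}-\alpha F(x)$. The weight of a member of group $\nu$ is the integral of $W_\nu$ over its interval. Exchanging any two members of the group leaves $F$ unchanged. So in an optimal schedule, a member with strictly larger weight has at least as large a utility.

(i) Write $W=W_{\bar\omega}$ and $\kappa=\kappa_{\bar\omega}$. Then $W'=\kappa+\alpha(e^{-\bar\omega x}-m)\le\kappa$, with equality on the group's runs. Let $(i,j)$ be an ascent, put $s=s_j$, and let $g(x)=\int_0^\tau\kappa(x+y)\,dy$. By (6), $\int_s^{s+\tau}g\le0$. As in Step 1, $e^{\alpha x}g(x)$ is strictly increasing. Hence $g(s)=W(s+\tau)-W(s)<0$.

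Since $e^{\alpha x}\kappa(x)$ is increasing on $[0,T]$, it follows that $\kappa<0$ on $[0,s]$. So $W$ decreases strictly there. On $[s,s+\tau]$, $W$ decreases and then possibly increases, so it never exceeds $W(s)$. The weights of $j$ and of the later members of the group are therefore strictly increasing in clock time. Their utilities are thus nondecreasing.

For a UI-shaped schedule with an ascent before the peak, this gives the asserted U shape. Without such an ascent, the nonpeak activities form a diminuendo followed by a crescendo, which is also U shaped.

(ii) Here $F'(s)\ge e^{-\bar\omega s}-(1-e^{-\alpha s})\ge1-(\alpha+\bar\omega)s\ge0$. So every $W_\nu$ is strictly decreasing, and each group's weights increase strictly in clock time. ∎

### A.7. Proof of Proposition 5

**Part (i).** Enumerate the at most $(N+1)^k$ nonoverlapping placements of the exceptional activities. Each placement determines $F$ and leaves at most $k+1$ free intervals.

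Process the other activities in a fixed order of nonincreasing utility. Place each at one end of the unfilled part of an interval in which it fits, and collect its term in (3). A state lists the two endpoints of each unfilled part. Each stage thus has at most $(N+1)^{2k+2}$ states, with at most $2(k+1)$ moves from each.

Every complete path gives a feasible schedule, because the durations sum to the free length. Conversely, the runs of an optimal schedule are U shaped. Reordering equal-utility neighbors within a run does not change $S$, so we may assume that both arms of each run follow the processing order from the outside in. Some path therefore gives an optimal schedule, and dynamic programming finds one within the stated bound.

**Part (ii).** In 3-Partition, we are given positive integers $z_1,\dots,z_{3k}$ with $Z/4<z_i<Z/2$ and sum $Q=kZ$. The question is whether they split into $k$ sets of sum $Z$. This is NP-complete even when $Q$ is polynomially bounded in $k$ (Garey and Johnson 1979). Below, the constants in $O(\cdot)$ depend only on $\alpha$ and the two decay rates.

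*Naming the rates.* Name the two rates $\omega$ and $\nu$ so that

$$\gamma=\frac{(\nu-\omega)(3\alpha^2+\alpha\nu-\omega\nu)}{\alpha+\nu}>0 .$$

This is always possible. If the second factor is positive when $\nu$ is the larger rate, use that naming. Otherwise, both factors are negative when $\nu$ is the smaller rate.

*Fillers.* Put $h=1/(CQ^3)$ and $\varepsilon=h^5$, where $C$ is a large integer constant. For each $z_i$, create a *filler* with utility $1$, rate $\omega$, and duration $hz_i/Q$. Write $v=e^{-\alpha(h-s)}$ and $W(s)=e^{-\nu s}-\alpha\Phi_\omega(s)$. For every order of the fillers, and every gap $s$,

$$\Lambda_s(u,\nu)=(u-1+v)W(s)-\omega\int_s^he^{-\alpha(h-x)-\omega x}\,dx .$$

We regard the right side as a smooth function of $(u,s,h)$. Its derivative in $s$ is

$$D(u,s,h)=(u-1+v)W'(s)+v\big(\alpha W(s)+\omega e^{-\omega s}\big).$$

Let $u^*=(\alpha+\omega)/(\alpha+\nu)$. We have $W(0)=1$, $W'(0)=-(\alpha+\nu)$, and $W''(0)=\nu^2+\alpha(\alpha+\omega)$. At $(u^*,0,0)$, therefore,

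$$D=0,\qquad D_u=-(\alpha+\nu),\qquad D_h=-\alpha(\omega-\nu),$$

$$D_s=\alpha(\omega-\nu)+u^*W''(0)-\alpha(\alpha+\nu)-\omega^2=-\gamma .$$

*Markers.* For $j=1,\dots,k-1$, create a *marker* with rate $\nu$, duration $\varepsilon$, and utility

$$u_j=u^*-\frac{\gamma jh/k+\alpha(\omega-\nu)h}{\alpha+\nu}.$$

These utilities are positive for large $C$. Taylor's theorem gives $D(u_j,s,h)=-\gamma(s-jh/k)+O(h^2)$ on $[0,h]$. Integrating,

$$\Lambda_s(u_j,\nu)=\Lambda_{jh/k}(u_j,\nu)-\tfrac\gamma2(s-jh/k)^2+O(h^3). \tag{12}$$

*The remainder in Lemma 2.* We need a bound that is uniform in the instance. Substitute

$$b_j=\sum_{i\text{ before }j}u_i(1-e^{-\alpha\tau_i})e^{-\alpha(s_i-s_j-\tau_j)}$$

into (2). Then $S$ is a sum of at most $n^2$ terms. Each is a bounded utility times a product of at most four fixed smooth functions. Their arguments are bounded, and are affine in the marker duration with slopes at most $n$. The second derivative of $S$ in the marker duration is thus $O(n^4)$. Since $n=4k-1\le2Q$, the remainder is $O(Q^4\varepsilon^2)$.

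*The gap.* Let $x_j$ be the total duration of the fillers after marker $j$. By Lemma 2 and (12), there is a number $V$, independent of the schedule, such that

$$S=V-\frac{\varepsilon\gamma}{2}\sum_{j=1}^{k-1}\Big(x_j-\frac{jh}{k}\Big)^2+O\big(\varepsilon Qh^3+Q^4\varepsilon^2\big).$$

Put $\Gamma=\varepsilon\gamma h^2/(2Q^2)$. The error term is $O(\Gamma/C)$, so we can fix $C$ to make it at most $\Gamma/4$ in absolute value.

Both $x_j$ and $jh/k=jZh/Q$ are multiples of $h/Q$. So the sum of squares is either zero or at least $h^2/Q^2$. If it is zero, the markers split the fillers into $k$ sets of sum $Z$, and every such partition gives a schedule with sum zero. Schedules with sum zero have value at least $V-\Gamma/4$. All others have value at most $V-3\Gamma/4$. Hence, if a partition exists, any schedule less than $\Gamma/2$ below the optimum displays one.

All data have numerators and a common denominator polynomial in $Q$, which proves strong NP-hardness. The optimal value is $\Phi_\omega(h)+O(Q\varepsilon)$, which lies in $(0,1]$ for large $C$, and $1/\Gamma$ is polynomial in $Q$. A fully polynomial-time approximation scheme, run with relative error $\Gamma/4$, would therefore decide 3-Partition in polynomial time. ∎
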